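# Sharp Particle and Transport Rates for the Energy Score on Distribution-Valued Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well $M$ equally weighted particles can represent a law of distribution-valued outcomes under the smoothed energy score of Wasserstein Causal Forests. Outcomes are distributions on $[0,1]$, recorded at $K\ge2$ equally weighted quantile levels or as whole quantile functions ($K=\infty$). Without smoothing, the worst-case divergence has order $M^{-1-1/K}\min\{K,\log(eM)\}^{-3/2}$, with absolute constants. On fine grids, the known $O(1/M)$ bound can therefore be improved by a factor $(\log M)^{3/2}$ and no more. When the smoothing $\varepsilon$ lies between a large multiple of $1/\log M$ and a small constant, the worst case at $K=\infty$ is instead $M^{-2}\exp\{\Theta(\sqrt{(\log M)/\varepsilon})\}$. This study also shows that a divergence of $\eta\le1/e$ permits a transport error of exact order $\eta^{1/(K+1)}/\min\{K,\log(1/\eta)\}$, provided $\varepsilon$ is at most that order. As a consequence, exact energy-score minimization over a shared partition attains the minimax transport rate $1/\log n$ for Lipschitz conditional laws under overlap, when $K\ge\log n$ and $\varepsilon\le1/\log n$.

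## 1 Introduction

When each unit's outcome is a distribution, the variation across comparable units is a law on a space of quantile functions. Wasserstein Causal Forests (WCF; Souto, 2026) represent that law by $M$ monotone particles on a grid of $K$ levels. The particles are fitted with an energy score whose distance is smoothed by a parameter $\varepsilon$.

Two steps support the theory of this representation. Independent sampling shows that some particle cloud has energy divergence $O(1/M)$. A compactness argument then shows that laws at transport distance $\delta$ have divergence at least some unspecified $\kappa_\delta>0$. The analysis holds $K$ fixed. Yet the grid only stands in for an infinite-dimensional outcome, so both steps need to be understood as it is refined.

The paper contributes 1. the exact order of the worst-case particle error, jointly in $K$ and $M$, under weak or no smoothing, 2. matching bounds for the different rate that small fixed smoothing produces on fine grids, and 3. the sharp conversion from energy divergence to transport error when the smoothing does not exceed that error. All results concern outcomes supported on $[0,1]$ and equal quadrature weights.

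**Related work.** Optimal energy clouds are the support points of Mak and Joseph (2018). In a fixed dimension $K$, the exponent $1+1/K$ is classical on spheres (Beck, 1984), and Colasanto et al. (2026) prove it for Ahlfors-regular laws, with constants and a starting value of $M$ that depend on the law. Those results do not cover growing dimension, whole quantile functions, or the smoothed distance. Spectral decay is known to improve positively weighted quadrature (Hayakawa et al., 2022) and equal-weight thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025). The present bounds require identifying that decay for monotone functions and proving that freely placed particles cannot do better.

Energy divergence separates laws on a separable Hilbert space (Lyons, 2013). In fixed dimension, Modeste and Dombry (2024) bound transport distances by powers of it, and Pegoraro (2026) obtains sharp inverse bounds for Sobolev kernels. The fixed-dimensional exponents below are therefore not new, whereas the dependence on $K$ and the case $K=\infty$ appear to be. Slow empirical transport convergence for laws of random measures is studied by Catalano and Lavenant (2024).

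Several proof devices are borrowed. The first lower bound adapts the diagonal-term argument of Bilyk and Brauchart (2025), who also use the binomial expansion of distance. The rounding step combines a concave penalty (Raghavachari, 1969) with a count of fractional variables in the manner of Beck and Fiala (1981). Adaptive dyadic partitions come from Birman and Solomjak (1967), product test functions of fixed total level from Roth (1954), and random projection from Johnson and Lindenstrauss (1984).

## 2 Targets and Rates

### 2.1 Quantile functions and error criteria

Let $H=L^2(0,1)$, with norm $\|\cdot\|$, and let $\mathcal C_\infty\subset H$ contain the nondecreasing functions with values in $[0,1]$. These are the quantile functions of distributions on $[0,1]$, and $\|q-q'\|$ is the $W_2$ distance between those distributions. Let $\mathcal C_K$ contain the members that are constant on each of $K$ equal intervals. Throughout, $K\in\{2,3,\ldots,\infty\}$ and $1/\infty=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants implicit in $\asymp$ and $\Theta$ are also absolute.

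Put $r_\varepsilon(q,q')=(\|q-q'\|^2+\varepsilon^2)^{1/2}$. For a signed measure $\mu$ of bounded support, define
$$
D_\varepsilon(\mu)=-\iint r_\varepsilon\,d\mu\,d\mu,\qquad
\|\mu\|_t^2=\iint e^{-t\|q-q'\|^2}d\mu(q)\,d\mu(q').
$$
For laws $F,G$, the divergence $D_\varepsilon(F,G)=D_\varepsilon(F-G)$ is twice the excess energy score of WCF. When $\mu$ has total mass zero, the Gaussian representation of $r_\varepsilon$ (Souto, 2026, proof of Proposition A.1) gives
$$
D_\varepsilon(\mu)=\frac1{2\sqrt\pi}\int_0^\infty\|\mu\|_t^2\,e^{-\varepsilon^2t}\,t^{-3/2}\,dt.\tag{1}
$$
In particular $0\le D_\varepsilon(\mu)\le D_0(\mu)$. Write $\mathcal W(F,G)$ for the optimal transport cost with ground distance $\|q-q'\|$. Since $r_\varepsilon$ is 1-Lipschitz in each argument,
$$
|D_\varepsilon(F,G)-D_\varepsilon(F,G')|\le4\,\mathcal W(G,G').\tag{2}
$$

### 2.2 Optimal particle laws

The first target is the worst-case error of an optimal cloud,
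$$
\mathcal A_\varepsilon(K,M)=\sup_P\ \min_{p_1,\ldots,p_M\in\mathcal C_K}
D_\varepsilon\Big(\frac1M\sum_{m=1}^M\delta_{p_m},\,P\Big),
$$
where $P$ ranges over laws on $\mathcal C_K$. Define an effective dimension and a length scale by
$$
k_M=\min\{K,\log(eM)\},\qquad \sigma_M=M^{-1/K}k_M^{-3/2}.
$$
Theorem A.4 gives $\mathcal A_\varepsilon(K,M)\asymp\sigma_M/M$ whenever $\varepsilon\le\sigma_M$. Together with Theorem A.5, it yields three regimes for whole quantile functions. Here $M\ge3$, $L=\log M$, and $C_0,\varepsilon_0$ are absolute constants.

| Smoothing | $\mathcal A_\varepsilon(\infty,M)$, up to constant factors |
|---|---|
| $0\le\varepsilon\le L^{-3/2}$ | $M^{-1}L^{-3/2}$ |
| $L^{-3/2}\le\varepsilon\le C_0/L$ | $M^{-1}L^{-3/2}\exp\{-\Theta(\varepsilon^2L^3)\}$ |
| $C_0/L\le\varepsilon\le\varepsilon_0$ | $M^{-2}\exp\{\Theta(\sqrt{L/\varepsilon})\}$ |

The lower bounds allow arbitrary probability weights. Learning the particle weights therefore changes none of these rates.

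### 2.3 Transport error and functional accuracy

By duality, $\mathcal W$ is the largest error in the expectation of a 1-Lipschitz summary. Theorem A.6 determines how well the energy divergence controls it. In particular, for $\delta\le c$, $K\ge1/\delta$, and $\varepsilon\le c\delta$, the compactness constant in the WCF consistency proof is
$$
\kappa_\delta=\min\{D_\varepsilon(F,G):F,G\text{ on }\mathcal C_K,\ \mathcal W(F,G)\ge\delta\}=e^{-\Theta(1/\delta)}.\tag{3}
$$
On fine grids, a polynomial energy rate thus guarantees only a logarithmic transport rate. Corollary A.7 shows that no estimator achieves more in the worst case.

## 3 Conclusion

On fine quantile grids, optimal particles improve on independent sampling by the factor $(\log M)^{3/2}$ in worst-case unsmoothed energy divergence. Small fixed smoothing nearly squares the rate. This gain reflects a weaker criterion, since the worst-case transport error of $M$ particles remains at least of order $1/\log M$.

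Nonetheless, the upper bounds concern optimal clouds and exact empirical minimizers, and do not establish convergence of the greedy WCF booster. The constants in the exponents are not identified. Unbounded outcomes and the sharp transport bound under heavier smoothing are also not covered.

## Appendix A: Approximation and Asymptotic Theory

Two standard facts are used repeatedly. For $0<\delta\le1$, every subset of $\mathcal C_\infty$ contains a $\delta$-net of size at most $e^{C/\delta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). A ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{m/2}$.

### A.1 From small eigenvalues to equal weights

For $n\ge1$, define
$$
\beta_n=\sup_{q_0,\ldots,q_n\in\mathcal C_K}\min\Big\{D_\varepsilon\Big(\sum_ia_i\delta_{q_i}\Big):\sum_ia_i=0,\ \sum_ia_i^2=1\Big\}.
$$
The sequence is nonincreasing, and $\beta_1\le1$ because $\mathcal C_K$ has diameter one.

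**Proposition A.1 (equal-weight rounding).** For every $\varepsilon\ge0$,
$$
\mathcal A_\varepsilon(K,M)\le M^{-2}\sum_{n=1}^M\beta_n .
$$

**Proof.** By (2), it suffices to treat finitely supported $P$. Repeating atoms if necessary, write $MP=\sum_iy_i\delta_{q_i}$ with $y_i\in[0,1]$. For $\lambda\ge0$, let $V(\lambda)$ be the minimum of
$$
D_\varepsilon\Big(\sum_i(z_i-y_i)\delta_{q_i}\Big)+\lambda\sum_iz_i(1-z_i)
$$
over $z_i\in[0,1]$ with $\sum_iz_i=M$. Then $V(0)=0$.

Suppose a minimizer has $f$ coordinates in $(0,1)$. Since $M$ is an integer, $f\ne1$. If $f\ge2$, the second-order condition gives $D_\varepsilon(\sum_ia_i\delta_{q_i})\ge\lambda\sum_ia_i^2$ for every zero-sum $a$ supported on those coordinates. Hence $\beta_{f-1}\ge\lambda$. In all cases,
$$
\sum_iz_i(1-z_i)\le\min\{M,f/4\}\le N(\lambda):=\#\{n\le M:\beta_n\ge\lambda\}.
$$
Using the same $z$ at $\lambda+h$ shows that $V(\lambda+h)\le V(\lambda)+hN(\lambda)$. Since $N$ is nonincreasing, summing and letting $h\downarrow0$ gives
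$$
V(2)\le\int_0^\infty N(\lambda)\,d\lambda=\sum_{n\le M}\beta_n.
$$
At $\lambda=2>\beta_1$, the minimizer has $f=0$ and so selects exactly $M$ atoms. $\square$

### A.2 Local structure of the monotone cone

Let $p\ge1$ be an integer and $\rho>0$. Call $S\subset H$ a *$(p,\rho)$-cell* if there are a center $q^\circ\in H$ and mutually orthogonal subspaces $H_0,H_1,\ldots$, with $\dim H_\ell\le p2^\ell$, such that every $q\in S$ satisfies
$$
q-q^\circ=\sum_{\ell\ge0}x_\ell,\qquad x_\ell\in H_\ell,\qquad\|x_\ell\|^2\le\rho^22^{-\ell-1}.
$$
In particular $\|q-q^\circ\|\le\rho$.

**Proposition A.2 (covering by cells).**

(a) For finite $K$ and an integer $b\ge K$, the set $\mathcal C_K$ is covered by at most $(2eb/K)^K$ cells with parameters $(K,1/b)$.

(b) For every integer $k\ge1$, the set $\mathcal C_\infty$ is covered by at most $e^{Ck}$ cells with parameters $(6k,3/k)$.

**Proof.** For (a), divide $[0,1]$ into $b$ equal intervals and record which interval contains each coordinate. Monotonicity leaves $\binom{K+b-1}{K}\le(2eb/K)^K$ patterns. Center each pattern at its midpoints and let $H_0$ be the whole grid space.

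For (b), fix $q$ and let $v_I$ be its oscillation on the interior of a dyadic interval $I$. Starting from $(0,1)$, bisect $I$ whenever $|I|v_I^2>k^{-3}$. Oscillations on disjoint intervals sum to at most one, so at most $\min\{2^j,k^{3/2}2^{-j/2}\}$ intervals are bisected at depth $j$. Summing separately over $2^j\le k$ and $2^j>k$ shows that the resulting tree has at most $6k$ leaves. There are at most $4^{6k}$ such trees.

Let $H_0$ contain the functions constant on each leaf. For $\ell\ge1$, let $H_\ell$ be spanned by the Haar functions of the dyadic intervals $J$ that lie in a leaf $I$ and have $|J|=2^{1-\ell}|I|$. The squared Haar coefficient of $q$ on $J$ is at most $|J|v_J^2/4$, and $\sum_{J\subset I}v_J^2\le v_I^2$. The projection of $q$ on $H_\ell$ therefore has squared norm at most $3k^{-2}2^{-\ell}$.

Finally, choose a point within $1/k$ of $q$ from a fixed net of size $e^{Ck}$, and let $q^\circ$ be its projection on $H_0$. Then $\|x_0\|\le1/k$. Each pair of a tree and a net point thus defines a $(6k,3/k)$-cell. $\square$

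**Proposition A.3 (cancellation within a cell).** Let $q_1,\ldots,q_n$ lie in a $(p,\rho)$-cell, and let $\beta$ be the minimum of $D_\varepsilon(\sum_ia_i\delta_{q_i})$ over zero-sum unit vectors $a$.

(a) If $n\ge e^{21p}$, then $\beta\le6\rho\,p^{-1/2}\exp\{-\tfrac p3\min(1,\varepsilon^2/\rho^2)\}$.

(b) If $n\ge e^{10p}$ and $\varepsilon\ge6\rho$, then $\beta\le3\varepsilon\,(e^{10p}/n)^{1-6\rho/\varepsilon}$.

**Proof.** Put $R=\rho^2+\varepsilon^2/2$ and $\gamma=\rho^2/R$. For $x=q-q^\circ$, define
$$
\alpha_x=\|x\|^2+\frac{\varepsilon^2}2\le R,\qquad
\tilde x=\frac{(R-\alpha_x,\ 2\sqrt R\,x)}{R+\alpha_x}\in\mathbb R\oplus H,\qquad
w_x^2=\frac{R+\alpha_x}{\sqrt{2R}}\le\sqrt{2R}.
$$
At $\varepsilon=0$ this is inverse stereographic projection. Direct expansion gives
$$
r_\varepsilon(x,y)=w_xw_y\sqrt{1-\langle\tilde x,\tilde y\rangle},\qquad
\|\tilde x\|^2=1-\frac{2R\varepsilon^2}{(R+\alpha_x)^2}\le\gamma.
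$$
Take orthonormal bases of the spaces $H_\ell$. Write $\ell(\iota)$ for the level of coordinate $\iota$, and give the added coordinate level zero. There are at most $2p2^\ell$ coordinates of level $\ell$, and their squares in $\tilde x$ sum to at most $2\gamma2^{-\ell}$.

Write $\sqrt{1-z}=1-\sum_{j\ge1}b_jz^j$. The coefficients are positive, sum to one, and satisfy $\sum_{j>p}b_j=\binom{2p}{p}4^{-p}\le p^{-1/2}$. In multi-index notation,
$$
-r_\varepsilon(x,y)=w_xw_y\Big\{-1+\sum_{\nu\ne0}b_{|\nu|}\frac{|\nu|!}{\nu!}\,\tilde x^\nu\tilde y^\nu\Big\}.\tag{4}
$$
For $0<\theta\le1/2$ and $Y\ge1$, set $u_\iota=\theta2^{-\ell(\iota)}$ and $\Lambda=\{\nu:u^\nu\ge1/Y\}$, which contains $0$. Since $\sum_\ell2^{-\theta\ell}\le2/\theta$, one has $\sum_\iota u_\iota^{1+\theta}\le4p$. Consequently
$$
|\Lambda|\le Y^{1+\theta}\prod_\iota(1-u_\iota^{1+\theta})^{-1}\le e^{8p}Y^{1+\theta}.
$$

Suppose $|\Lambda|+1\le n/2$. The equations $\sum_ia_i=0$ and $\sum_ia_iw_{x_i}\tilde x_i^\nu=0$ for $\nu\in\Lambda$ define a subspace of dimension at least $n/2$. On it, only the terms $\nu\notin\Lambda$ of (4) contribute. These terms form a positive semidefinite matrix, so comparison with its trace bounds $\beta$ by twice its largest diagonal entry.

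For $\nu\notin\Lambda$ one has $1\le(Yu^\nu)^{\theta-1}$. Moreover $\sum_\iota\tilde x_\iota^2u_\iota^{\theta-1}\le4\gamma/\theta^2$. The multinomial theorem now gives
$$
\beta\le2\sqrt{2R}\,\sum_{j\ge1}b_j\min\big\{\gamma^j,\ Y^{\theta-1}(4\gamma/\theta^2)^j\big\}.\tag{5}
$$

For (a), take $\theta=1/2$ and $Y=e^{8p}$, so that $|\Lambda|+1\le e^{20p}+1\le n/2$. Use the second entry of the minimum for $j\le p$ and the first for $j>p$. Since $16e^{-4}\le e^{-1}$ and $\gamma\sqrt R\le\rho$, this gives $\beta\le3\rho(e^{-p}+\gamma^pp^{-1/2})$. The claim follows from $e^{-p}\le p^{-1/2}e^{-p/3}$ and $\gamma\le\exp\{-\min(1,\varepsilon^2/\rho^2)/3\}$.

For (b), take $\theta=3\rho/\varepsilon$ and $Y^{1+\theta}=ne^{-10p}$. Then $|\Lambda|+1\le n/2$ and $4\gamma\le\theta^2$, so (5) gives $\beta\le3\varepsilon Y^{\theta-1}$. It remains to use $(1-\theta)/(1+\theta)\ge1-2\theta$. $\square$

The radius of the cell alone would give a bound of order $\rho$. Cancelling low-order moments gains the factor $p^{-1/2}$, even when the cell is infinite-dimensional.

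### A.3 The particle rate at every grid resolution

**Theorem A.4 (particle error under weak smoothing).** For all $K\ge2$, $M\ge1$, and $\varepsilon\ge0$,
$$
\frac{c\,\sigma_M}{M}\exp\Big(-\frac{C\varepsilon^2}{\sigma_M^2}\Big)
\le\mathcal A_\varepsilon(K,M)\le
\frac{C\sigma_M}{M}\exp\Big(-c\min\Big\{k_M,\frac{\varepsilon^2}{\sigma_M^2}\Big\}\Big).
$$
A single law $U_M$ on $\mathcal C_K$ attains the lower bound against every probability law on $H$ with at most $M$ atoms. For every nonempty $S\subset H$ with at most $M$ points, this law also satisfies
$$
\int\operatorname{dist}(q,S)\,dU_M(q)\ge c\,M^{-1/K}/k_M.\tag{6}
$$

**Proof.** *Upper bound.* The first step is to show that
$$
\beta_n\le C\sigma_n\exp\{-c\min(k_n,\varepsilon^2/\sigma_n^2)\}.\tag{7}
$$
If $\log n\ge24K$, apply Proposition A.2(a) with $b=\lfloor Kn^{1/K}/(2e^{22})\rfloor\ge K$. There are at most $ne^{-21K}$ cells, so among any $n$ points at least $e^{21K}$ share a cell.

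If $\log n<24K$, then $k_n\asymp\log(en)$ and $n^{-1/K}\asymp1$. Apply Proposition A.2(b) with $k=\lfloor c\log n\rfloor$, where $c$ is small enough that $e^{126k}$ of the points share a cell. The case $k=0$ concerns bounded $n$ and follows from $\beta_n\le1$.

In both cases the cell has $p\asymp k_n$ and $\rho p^{-1/2}\asymp\sigma_n$, so Proposition A.3(a) proves (7).

Now let $s=\min(k_M,\varepsilon^2/\sigma_M^2)$, and put $u=\log(M/n)$ for $n\le M$. Since $k_M-k_n\le u$ and $K\ge2$,
$$
\sigma_n/\sigma_M\le(1+u)^{3/2}e^{u/2}\le Ce^{3u/4}.
$$
If $u\le k_M/2$, then $k_n\ge k_M/2$ and $\sigma_n\le5\sigma_M$, so the minimum in (7) is at least $s/25$. Otherwise $u>s/2$, so $1\le e^{u/8-s/16}$. In either case $\beta_n\le C\sigma_Me^{-cs}(M/n)^{7/8}$. Summing and applying Proposition A.1 gives the upper bound.

*Lower bound.* Let $m=\lfloor k_M\rfloor$, so that $m\asymp k_M$ and $M^{1/m}\asymp M^{1/K}$. Divide $(0,1)$ into $m$ consecutive blocks of length at least $1/(2m)$, each a union of grid intervals when $K$ is finite. The functions that take a constant value in $[(j-1)/m,j/m]$ on block $j$ form a rectangular box in $\mathcal C_K$. This box contains a Euclidean $m$-cube of side $a=(2m^3)^{-1/2}$. Let $U_M$ be uniform on that cube.

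The Gaussian integral gives $\|U_M\|_t^2\le\{\pi/(ta^2)\}^{m/2}$. This is at most $1/(4M)$ for
$$
t\ge t_0:=\pi a^{-2}(4M)^{2/m}\asymp\sigma_M^{-2}.
$$
If $F$ has at most $M$ atoms, its diagonal terms alone give $\|F\|_t^2\ge1/M$. By the triangle inequality, $\|F-U_M\|_t^2\ge1/(4M)$ for $t\ge t_0$. Restricting (1) to $[t_0,4t_0]$ yields
$$
D_\varepsilon(F,U_M)\ge\frac{e^{-4\varepsilon^2t_0}}{8M\sqrt{\pi t_0}}.
$$
Finally, the volume bound shows that $M$ balls of radius $a\{m/(2\pi e)\}^{1/2}(2M)^{-1/m}$ have total $U_M$-mass at most $1/2$. This radius has order $M^{-1/K}/k_M$, which proves (6). $\square$

### A.4 What fixed smoothing changes

Once $\varepsilon$ is much larger than $1/\log M$, the cube argument is no longer sharp. The hard laws below are supported on quantile functions with many jumps at variable locations.

**Theorem A.5 (particle error under fixed smoothing).** There are absolute constants $C_0$ and $\varepsilon_0\in(0,1]$ such that, for $M\ge2$, $L=\log M$, and $C_0/L\le\varepsilon\le\varepsilon_0$,
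$$
M^{-2}e^{c\sqrt{L/\varepsilon}}\le\mathcal A_\varepsilon(\infty,M)\le M^{-2}e^{C\sqrt{L/\varepsilon}}.
$$
The upper bound holds for every $K\ge2$. The lower bound holds for every $K\ge M^4$, even with arbitrary probability weights on the particles.

**Proof.** *Upper bound.* Let $k=\lceil\sqrt{L/\varepsilon}\rceil$, so that $k\varepsilon\ge18$ when $C_0\ge324$. For $e^{Ck}\le n\le M$, Propositions A.2(b) and A.3(b) and the pigeonhole principle give
$$
\beta_n\le3(e^{Ck}/n)^{1-18/(k\varepsilon)}\le3e^{(C+18)k}/n,
$$
because $L/(k\varepsilon)\le k$. For smaller $n$ the last bound follows from $\beta_n\le1$. Proposition A.1 completes the argument, since $\sum_{n\le M}1/n\le1+L\le1+k^2$.

*Test functions for the lower bound.* Fix integers $k\ge\max(2,1/\varepsilon)$ and $b\ge1$. Parametrize the $i$th of $k$ equal blocks of $(0,1)$ as $(i-1+v)/k$, with $0<v<1$. For $s\in[0,1]^k$ and $j\ge1$, define on that block
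$$
q_s=\frac{i-1+1\{v>s_i\}}k,\qquad q^\circ=\frac{i-1/2}k,\qquad e_{ij}=\sqrt{2k}\cos(\pi jv),
$$
and set $e_{ij}=0$ on the other blocks. Then $q_s\in\mathcal C_\infty$, the $e_{ij}$ are orthonormal, and
$$
\|q_s-q^\circ\|^2=\frac1{4k^2},\qquad
\langle q_s-q^\circ,e_{ij}\rangle=-\frac{\sqrt2\sin(\pi js_i)}{\pi jk^{3/2}}.
$$

Consider the indices $J=(j_1,\ldots,j_k)$ whose levels $\lfloor\log_2j_i\rfloor$ lie in $\{0,\ldots,2b\}$ and sum to $kb$. A sum of independent discrete uniform variables is symmetric and unimodal, so there are at least $(2b+1)^k/(2kb+1)\ge b^{k-1}$ such level vectors. Each corresponds to $2^{kb}$ indices. Retain exactly
$$
N=b^{k-1}2^{kb}
$$
of the indices. With $T=k/\varepsilon^2\le k^3$ and $x=q-q^\circ$, define $g=(g_J):\mathcal C_\infty\to\mathbb R^N$ by
$$
g_J(q)=\Big(\frac1T\int_T^{2T}e^{t/(4k^2)-t\|x\|^2}dt\Big)\prod_{i=1}^k\big(-\pi j_ik^{3/2}\langle x,e_{ij_i}\rangle\big).
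$$
Thus $g_J(q_s)=\prod_i\sqrt2\sin(\pi j_is_i)$, and these functions of $s$ are orthonormal on $[0,1]^k$.

Complete the $e_{ij}$ to an orthonormal basis and expand the factor $e^{2t\langle x,y\rangle}$ of the Gaussian kernel into monomials. Every monomial contributes a nonnegative term, so
$$
\|\mu\|_t^2\ge(2t)^k\sum_J\Big(\int e^{-t\|x\|^2}\prod_i\langle x,e_{ij_i}\rangle\,d\mu\Big)^2.
$$
On $[T,2T]$ one has $t/(2k^2)\le k$ and $\varepsilon^2t\le2k$. Also $\prod_ij_i\le2^{k(b+1)}$, $T/k^3=(k\varepsilon)^{-2}$, and $T^{-1/2}\ge k^{-3/2}$. Restricting (1) to this interval and applying Jensen's inequality gives, for $\mu$ of total mass zero,
$$
D_\varepsilon(\mu)\ge\Big(\frac c{k\varepsilon}\Big)^{2k}4^{-kb}\,\Big|\int g\,d\mu\Big|^2.\tag{8}
$$

*A volume comparison.* For independent uniform $s^1,\ldots,s^N$, orthonormality shows that the expected squared determinant of $[g(q_{s^1}),\ldots,g(q_{s^N})]$ is $N!$. Also $g(q_s)=0$ when $s_1=0$. As $P$ ranges over laws on $\mathcal C_\infty$, the vectors $\int g\,dP$ therefore fill a simplex of volume at least $(N!)^{-1/2}\ge N^{-N/2}$.

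Now let $F$ be a law on $\mathcal C_\infty$ with at most $M\le N$ atoms. Each atom enters $\int g\,dF$ only through its weight, the number $\|x\|^2\in[0,1]$, and the coefficients $\langle x,e_{ij}\rangle\in[-1,1]$ with $j<2^{2b+1}$. There are at most $Mk2^{2b+1}$ parameters in total.

The formula for $g$ and the bound $N\le4^{kb}$ show that the map from this parameter box to $\mathbb R^N$ is $e^{Ck^2b}$-Lipschitz from the maximum norm to the Euclidean norm. Its image is thus covered by a family of balls of radius $1/20$ whose cardinality has base-two logarithm at most $CMk^3b\,4^b\le Me^{C_1(k+b)}$. Suppose that
$$
\phi(b):=b^{k-1}2^{kb}e^{-C_1(k+b)}\ge M.\tag{9}
$$
Then $M\le N$, and $2^N$ balls suffice. The $1/20$-neighborhood of the image has volume at most
$$
2^N\Big(\frac{2\pi e}{100N}\Big)^{N/2}<N^{-N/2}.
$$
Hence some law $P$ satisfies $|\int g\,d(F-P)|\ge1/20$ for every such $F$.

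*Choice of parameters.* Assume also that $k\log2\ge2C_1$ and $L\ge4k$, and let $b$ be the least positive integer satisfying (9). Since $2^{kb/2}e^{-C_1k}\le\phi(b)\le4^{kb}$, one has $2\le L/(2k)\le b\le CL/k$. By minimality, $\phi(b)\le4^k\phi(b-1)<4^kM$, which means that
$$
2^{kb}\le4^kMe^{C_1(k+b)}b^{1-k}.
$$
Substitution in (8) gives absolute constants $c_2\le1$ and $C_2$ such that
$$
D_\varepsilon(F,P)\ge M^{-2}\Big(\frac{c_2L}{k^2\varepsilon}\Big)^{2k}e^{-C_2L/k}.
$$

Take $a=\sqrt{c_2/e}$ and $k=\lfloor a\sqrt{L/\varepsilon}\rfloor$. A large $C_0$ ensures $k\varepsilon\ge1$ and $L\ge4k$. A small $\varepsilon_0$ then makes $k$ large enough and ensures $C_2L/k\le4C_2\varepsilon k/a^2\le k$. Therefore
$$
D_\varepsilon(F,P)\ge M^{-2}e^{2k-k}=M^{-2}e^k.
$$

For finite $K\ge M^4$, average each quantile function over the grid intervals. This moves it by at most $1/(2\sqrt K)$. By (2), the image of $P$ has divergence at least $(e^k-2)M^{-2}$ from every such $F$. $\square$

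### A.5 From energy divergence to transport error

For $0<\eta\le1/e$, put
$$
\omega_K(\eta)=\frac{\eta^{1/(K+1)}}{\min\{K,\log(1/\eta)\}}.
$$

**Theorem A.6 (inverse bound).** If $F,G$ are laws on $\mathcal C_K$ with $D_\varepsilon(F,G)\le\eta$, then
$$
\mathcal W(F,G)\le C\{\varepsilon+\omega_K(\eta)\}.
$$
Conversely, some laws on $\mathcal C_K$ have $D_\varepsilon(F,G)\le\eta$ and $\mathcal W(F,G)\ge c\,\omega_K(\eta)$. The bound is therefore sharp whenever $\varepsilon\le\omega_K(\eta)$.

**Proof.** Put $\mu=F-G$. By duality, it suffices to bound $\int h\,d\mu$ for a 1-Lipschitz function $h$ on $H$ with $|h|\le1$.

*A bound for all grids.* Fix $\delta\in(0,1]$ with $\delta\ge\varepsilon$, and a $\delta$-net $z_1,\ldots,z_N$ of $\mathcal C_K$ with $N\le e^{C/\delta}$. By (2), one may assume in this step that $\mu$ has finite support, and work in a finite-dimensional span.

Let $m=\lceil11\log(4N/\delta)\rceil\le C/\delta$. Let $B$ be a matrix with $m$ rows and independent $N(0,1/m)$ entries, and let $Z\sim N(0,\delta^2I_m/m)$ be independent of $B$. Define $h_B(y)=h(z_j)$ if $Bz_j$ is the nearest projected net point to $y$ and $|y-Bz_j|\le2\delta$, breaking ties by index. Set $h_B(y)=0$ otherwise.

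For fixed $q\in\mathcal C_K$, each ratio $|Bq+Z-Bz_j|^2/(\|q-z_j\|^2+\delta^2)$ has law $\chi_m^2/m$. By the Chernoff bound, all these ratios lie in $[1/2,2]$ except with probability $2Ne^{-m/11}\le\delta/2$. When they do, $h_B(Bq+Z)=h(z_j)$ for some $j$ with $\|q-z_j\|\le3\delta$. Hence
$$
|\mathbb Eh_B(Bq+Z)-h(q)|\le4\delta.
$$

Let $f_B$ be the image of $\mu$ under $B$, convolved with the density of $Z$. The volume bound and Gaussian convolution give
$$
\|h_B\|_2^2\le N\Big(\frac{8\pi e\delta^2}m\Big)^{m/2},\qquad
\mathbb E\|f_B\|_2^2=\iint\Big\{\frac{2\pi}m(\|q-q'\|^2+2\delta^2)\Big\}^{-m/2}d\mu\,d\mu.
$$
By Cauchy–Schwarz and the gamma integral,
$$
\Big|\mathbb E\int h_Bf_B\Big|^2\le\frac{N(4e\delta^2)^{m/2}}{\Gamma(m/2)}\int_0^\infty t^{m/2-1}e^{-2\delta^2t}\|\mu\|_t^2\,dt
\le\frac{NC^m}{\delta}D_\varepsilon(\mu).
$$
The last step uses (1), $\varepsilon\le\delta$, and $\sup_tt^{(m+1)/2}e^{-\delta^2t}\le C^m\Gamma(m/2)\delta^{-m-1}$. Consequently
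$$
\mathcal W(F,G)\le8\delta+e^{C/\delta}D_\varepsilon(F,G)^{1/2}.\tag{10}
$$
This inequality is trivial for $\delta>1$. Choosing $\delta=\max\{\varepsilon,4C/\log(1/\eta)\}$ gives
$$
\mathcal W(F,G)\le C\{\varepsilon+1/\log(1/\eta)\},\tag{11}
$$
which proves the upper bound for $K=\infty$.

*A bound below the grid scale.* Let $K$ be finite, and let $0<\delta\le1/(2K)$ with $\delta\ge\varepsilon$. Work in the $K$-dimensional Euclidean space of grid functions, and set
$$
\tilde h(q)=h(q)\min\{1,(2-K\operatorname{dist}(q,\mathcal C_K))_+\}.
$$
This function is $(K+1)$-Lipschitz. By Proposition A.2(a) with $b=K$, its support is covered by at most $(2e)^K$ balls of radius $3/K$. Thus $\|\nabla\tilde h\|_2^2\le C^KK^{-3K/2}$.

Now take $Z\sim N(0,\delta^2I_K/K)$. For $q\in\mathcal C_K$,
$$
|\tilde h(q+Z)-h(q)|\le\|Z\|+K(\|Z\|-2\delta)_+\le\|Z\|+K\delta^{-3}(\|Z\|^2-\delta^2)^2,
$$
and the right side has mean at most $3\delta$. Put $T=K/(4\delta^2)$. Plancherel's theorem, Cauchy–Schwarz, and the identity $|\xi|^{-2}e^{-\delta^2|\xi|^2/K}=\int_{\delta^2/K}^\infty e^{-v|\xi|^2}dv$ give
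$$
\begin{aligned}
\Big|\int\mathbb E\tilde h(q+Z)\,d\mu\Big|^2
&\le\frac{\|\nabla\tilde h\|_2^2}{(2\pi)^K}\int\frac{|\widehat\mu(\xi)|^2e^{-\delta^2|\xi|^2/K}}{|\xi|^2}\,d\xi\\
&=\frac{\|\nabla\tilde h\|_2^2}{4\pi^{K/2}}\int_0^Tt^{K/2-2}\|\mu\|_t^2\,dt\\
&\le\|\nabla\tilde h\|_2^2\,T^{(K-1)/2}e^{K/4}\eta .
\end{aligned}
$$
For an absolute $C_3\ge1$, it follows that
$$
\mathcal W(F,G)\le6\delta+\delta\big\{(C_3/(K\delta))^{K+1}\eta\big\}^{1/2}.
$$

Choose $\delta=\max\{\varepsilon,C_3\eta^{1/(K+1)}/K\}$. There are three cases.

1. If $\delta\le1/(2K)$, then $\mathcal W\le7\delta$, as required.
2. If $C_3\eta^{1/(K+1)}>1/2$, then $\omega_K(\eta)\ge c/\log(1/\eta)$, so (11) suffices.
3. Otherwise $\varepsilon>1/(2K)$ and $\log(1/\eta)\ge K\log2$, so (11) gives $\mathcal W\le C\varepsilon$.

*Sharpness.* Take $M=\lceil(C/\eta)^{1-1/(K+1)}\rceil$, let $G=U_M$, and let $F$ be an optimal $M$-particle cloud for $G$. Theorem A.4 gives $D_\varepsilon(F,G)\le CM^{-1-1/K}\le\eta$. By (6), $\mathcal W(F,G)\ge cM^{-1/K}/k_M\ge c\,\omega_K(\eta)$. $\square$

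Equation (3) follows by applying (10) at $\delta/16$ and the sharpness statement at $\eta=e^{-c/\delta}$.

### A.6 The conditional-law transport rate

Observe $n\ge2$ i.i.d. units $(X_i,A_i,Q_i)$, with $X_i\in[0,1]^d$, $A_i\in\{0,1\}$, $Q_i\in\mathcal C_K$, and $K$ finite. Assume that the propensity lies in $[c_0,1-c_0]$ for some $0<c_0\le1/2$. Assume also that $P_a(x)=\operatorname{Law}(Q\mid A=a,X=x)$ is $L_X$-Lipschitz in $\mathcal W$. The transport risk of an estimator is $\mathbb E\sum_a\mathcal W\{\widehat F_a(X),P_a(X)\}$, where $X$ is a fresh covariate.

The shared-partition estimator of Souto (2026, Corollary A.2a), with mesh $1/M$, assigns an $M$-particle cloud in $\mathcal C_K$ to each arm on each of $M^d$ equal cubes. The clouds minimize the empirical observed-arm energy score, where the score of a forecast $F$ at $q$ is
$$
\int(r_\varepsilon(\cdot,q)-\varepsilon)\,dF-\frac12\iint(r_\varepsilon-\varepsilon)\,dF\,dF.
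$$

**Corollary A.7 (minimax transport rate on fine grids).** For $2\le M\le n^{1/(d+4)}$, an exact minimizer has transport risk at most $C'(\varepsilon+1/\log M)$, where $C'$ depends only on $d,L_X,c_0$. If $K\ge\log n$, every estimator has worst-case transport risk at least $c/\log n$. Thus $M=\lfloor n^{1/(d+4)}\rfloor$ is rate optimal when $K\ge\log n$ and $\varepsilon\le1/\log n$.

**Proof.** Let $\Delta_n$ be the largest absolute difference between empirical and expected scores over the class. Theorem A.2 of Souto (2026) and the proof of its Corollary A.2a give
$$
\mathbb E_X\sum_aD_\varepsilon\{\widehat F_a(X),P_a(X)\}\le\frac2{c_0}\Big(2\Delta_n+\frac{2L_X\sqrt d+1/2}{M}\Big).
$$
Scores lie in $[-1/2,1]$, and they change by at most $2/M$ when each particle moves by at most $1/M$. Placing all $2M^{d+1}$ particles on a $1/M$-net leaves at most $\exp(CM^{d+2})$ predictors. Hoeffding's maximal inequality therefore yields
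$$
\mathbb E\Delta_n\le4/M+C(M^{d+2}/n)^{1/2}\le C/M.
$$
Apply (10) with $\delta=\max\{\varepsilon,4C/\log M\}$ and then Jensen's inequality to obtain the upper bound.

For the lower bound, let $X$ and $A$ be uniform and independent. Draw $\xi_1,\ldots,\xi_{2n}$ independently from $U_{2n}$, and set every $P_a(x)$ equal to $P=(2n)^{-1}\sum_j\delta_{\xi_j}$. Generate the outcomes by sampling indices uniformly. At least $n$ indices are never sampled. Redraw their atoms independently from $U_{2n}$ to obtain a law $P'$.

The pairs (data, $P$) and (data, $P'$) have the same distribution. Hence, by the triangle inequality and (6),
$$
2\,\mathbb E\,\mathcal W\{\widehat F_a(X),P\}\ge\mathbb E\,\mathcal W(P,P')
\ge\mathbb E\int\operatorname{dist}(q,\operatorname{supp}P)\,dP'(q)
\ge\frac{c\,(2n)^{-1/K}}{k_{2n}}\ge\frac c{\log n}.
$$
The worst-case risk is at least this average risk. $\square$

This lower bound concerns the whole law, or equivalently all Lipschitz summaries at once. It does not prevent faster estimation of a single prespecified functional.
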